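\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\title{A sharp Erd\H{o}s--Selfridge theorem for the score of $s$-of-$k$ games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\scr}{\mathrm{SC}}
\newcommand{\scrp}{\mathrm{SC}_2}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
In an $s$-of-$k$ game, Maker scores a point for each winning set of size $k$ in which she claims at least $s$ vertices. For $s=k$, the Erd\H{o}s--Selfridge Theorem says that Breaker, playing first, can hold her to the expected score of a random coloring. We find the optimal extension of this scoring bound to all thresholds. The weight of a winning set is the probability $h(k,s)$ that a simple random walk reaches at least $2s-k$ \emph{at some time} during its first $k$ steps. For games in which sizes and thresholds may vary from set to set, every valid system of weights that extends the classical one is at least $h$, for every $k$ and $s$.

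On $k$-uniform hypergraphs with $n$ winning sets and maximum degree $o(n)$, we show that the supremum of Maker's score per winning set is $(1+o(1))h(k,s)$ as $(2s-k)/\sqrt k\to\infty$. If also $2s-k=o(k)$, this is asymptotically twice the random score, and twice the most that pairing strategies can achieve. Finally, for $s>k/2$, this supremum equals the random score exactly when $s=k$ or $s=(k+1)/2$.
\end{abstract}

\section{Introduction}

\subsection{Scoring games and random play}

A Maker-Breaker game is played on a finite hypergraph $(V,\cF)$, whose edges are called \emph{winning sets}. The two players take turns claiming free vertices, and Maker tries to own a whole winning set; see the books~\cite{beck,hkss}. The basic general result is due to Erd\H{o}s and Selfridge~\cite{es}. In its scoring form (see~\cite{incidence}), it states that Breaker, playing first, can ensure that Maker completes at most $\sum_{e\in\cF}2^{-|e|}$ winning sets. This is what she would get on average if the vertices were distributed by fair coins.

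Duch\^ene, Gledel and Stojakovi\'c~\cite{dgs} recently introduced \emph{$s$-of-$k$ games}. Here the hypergraph $\cG$ is $k$-uniform, and a winning set is \emph{good} if Maker ends up with at least $s$ of its vertices. They write $\scr(\cG,s)$ for the number of good sets under optimal play with Maker starting, and $\scrp(\cG,s)$ for that number when Maker must follow a pairing strategy. On Breaker's side, they have general bounds on $\scr$ for two values of $s$: for $s=k$ from the Erd\H{o}s--Selfridge Theorem, and for $s=(k+1)/2$ from strategy stealing~\cite[Theorem~3 and Lemma~5]{dgs}. Both bounds equal the random score. For the thresholds in between, their bounds on $\scr$ come from strategies designed for particular grids.

Thresholds also appear in balancing and discrepancy games, studied by Beck~\cite{beck} and by Alon, Krivelevich, Spencer and Szab\'o~\cite{akss}, among others. The exponential potentials used there give weights of Chernoff type, such as $\exp(-(2s-k)^2/2k)$, which can exceed the random score by an arbitrarily large factor.

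It is thus natural to ask what the Erd\H{o}s--Selfridge Theorem for $s$-of-$k$ games is. The two known cases suggest that Breaker can always hold Maker to the random score when $s>k/2$. We show that this fails for every other value of $s>k/2$, and we determine the weight that replaces it.

\subsection{Quota games and extremal scores}

A \emph{quota game} is a hypergraph $(V,\cF)$ in which every winning set $e$ has its own \emph{quota} $s_e\in\{1,\dots,|e|\}$. The set is good if Maker claims at least $s_e$ of its vertices, and her score is the number of good sets. Maker's \emph{lead} in a set is the number of her vertices in it minus the number of Breaker's. So $e$ is good if and only if her final lead in it is at least $2s_e-|e|$.

Let $S_0=0,S_1,S_2,\dots$ be the simple symmetric random walk, and let $\cB(k,p)$ denote a binomial random variable. Throughout the paper $d=2s-k$. We define
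\[
b(k,s)=\PP(S_k\ge d)=\PP(\cB(k,1/2)\ge s),\qquad
h(k,s)=\PP\Big(\max_{0\le i\le k}S_i\ge d\Big).
\]
For $s\le k/2$ we have $h(k,s)=1$. For $s>k/2$, the reflection principle~\cite[Chapter~III]{feller} gives
\begin{equation}\label{eq:reflection}
h(k,s)=2\,b(k,s)-2^{-k}\binom ks .
\end{equation}
In particular $h(k,k)=2^{-k}$.

We prove that Breaker, playing first, can hold Maker to $\sum_e h(|e|,s_e)$ in every quota game (Theorem~\ref{thm:upper}). Our main results are two converses. First, in any bound of this form that extends the Erd\H{o}s--Selfridge Theorem, every weight is at least $h(k,s)$ (Theorem~\ref{thm:optimal}). Second, the bound is asymptotically attained by $s$-of-$k$ games themselves when $d/\sqrt k\to\infty$ (Theorem~\ref{thm:uniform}).

To make the latter precise, fix $k$ and $s$. Let $\sigma(k,s)$ be the least $c$ such that $\scr(\cG,s)\le cn+o(n)$ for every sequence of $k$-uniform hypergraphs $\cG$ with $n$ winning sets and maximum degree $o(n)$. The degree condition makes the first move negligible. Define $\sigma_2(k,s)$ in the same way from $\scrp$. For $s\le k/2$, disjoint winning sets show that both constants are $1$, so the range of interest is $s>k/2$.

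We say that Maker \emph{secures} $v$ if she can guarantee a score of at least $v$ when Breaker starts. An extra vertex never harms her, so she then also gets $v$ if she starts or if Breaker sometimes passes. Letting her answer in the component where Breaker has just played gives the following standard fact.

\begin{observation}\label{obs:sum}
On a disjoint union of games, Maker secures the sum of what she secures on the components. In particular, if she secures $v$ in an $s$-of-$k$ game with $n$ winning sets, then $\sigma(k,s)\ge v/n$.
\end{observation}

\subsection{Exposition of the work}

Section~\ref{sec:general} contains Breaker's strategy, an application to the rhombus grid, and the value of $\sigma_2$. In Section~\ref{sec:combs} we build boards on which Maker can simulate a random walk and stop it when it reaches her target. We apply them to non-uniform hypergraphs in Section~\ref{sec:nonuniform} and to uniform ones in Section~\ref{sec:uniform}. These boards are large and irregular, but they have no repeated winning sets. Table~\ref{tab:results} collects the results on extremal scores.

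\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}\hline
Range of $s$ & $\sigma(k,s)$ & $\sigma_2(k,s)$ (Lm~\ref{lem:pairing})\\ \hline
$s=(k+1)/2$ & $b=1/2$ (\cite{dgs}) & $b$\\ \hline
$(k+1)/2<s<k$ & $b<\sigma\le h<2b$ (Th~\ref{thm:upper}, Th~\ref{thm:strict}) & $b$\\ \hline
$(2s-k)/\sqrt k\to\infty$ & $\sigma\sim h\sim \frac ks\, b$ (Th~\ref{thm:uniform}, Cor~\ref{cor:ratio}) & $b$\\ \hline
$s=k$ & $b=h=2^{-k}$ (\cite{es}) & $b$\\ \hline
\end{tabular}
\caption{Extremal scores per winning set, with $b=b(k,s)$ and $h=h(k,s)$.}
\label{tab:results}
\end{table}

\section{General results}\label{sec:general}

For integers $m\ge0$ and $z$, put
\[
H_m(z)=\PP(z+S_i\ge0\text{ for some }0\le i\le m),
\]
so that $h(k,s)=H_k(-d)$. This quantity is nondecreasing in $m$ and in $z$, it equals $1$ for $z\ge0$, and
\begin{equation}\label{eq:harmonic}
H_m(z)=\tfrac12\big(H_{m-1}(z-1)+H_{m-1}(z+1)\big)\qquad\text{for } z<0,\ m\ge1.
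\end{equation}

Like Erd\H{o}s and Selfridge~\cite{es}, we use a probability under random play as a potential; see also Spencer~\cite{spencer}. The probability of \emph{ending} at or above the quota is unsuitable, because it can increase when both players move in the same set. The probability of ever reaching the required lead cannot.

\begin{theorem}\label{thm:upper}
In every quota game, Breaker, playing first, can ensure that Maker's score is at most $\sum_{e\in\cF}h(|e|,s_e)$. In particular, every $k$-uniform hypergraph $\cG$ with $n$ winning sets and maximum degree $\Delta$ satisfies $\scr(\cG,s)\le h(k,s)\,n+\Delta$.
\end{theorem}

\begin{proof}
A round is a move of Breaker followed by a move of Maker, if a free vertex remains. Between rounds, let $m_e$ be the number of free vertices of $e$, and let $z_e$ be Maker's lead in $e$ minus $(2s_e-|e|)$. We mark $e$ permanently as soon as $z_e\ge0$, at the start or at the end of a round. The weight of $e$ is $1$ if it is marked, and $H_{m_e}(z_e)$ otherwise. The total weight is initially $\sum_e h(|e|,s_e)$, and at the end all good sets are marked. So it suffices to keep the total weight from increasing.

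For an unmarked set with $m_e\ge1$, let
\[
g_e=\tfrac12\big(H_{m_e-1}(z_e+1)-H_{m_e-1}(z_e-1)\big)\ge0,
\]
and let $g_e=0$ for all other sets. Breaker claims a free vertex $x$ maximizing $g(x)=\sum_{e\ni x}g_e$. Suppose that Maker answers with $y$, and consider an unmarked set $e$. By~\eqref{eq:harmonic}, its weight changes by $-g_e$ if it contains $x$ but not $y$, and by $g_e$ if it contains $y$ but not $x$. This also holds if $e$ becomes marked, as $H_m(0)=1$. If $e$ contains both vertices, the change is $H_{m_e-2}(z_e)-H_{m_e}(z_e)\le0$. Hence the total change is at most $g(y)-g(x)\le0$. If Maker has no answer, it is $-g(x)\le0$.

When Maker starts, Breaker gives up the at most $\Delta$ sets containing her first vertex and plays as above on the others.
\end{proof}

For instance, $h(4,3)=3/8$. Let $\cG_\diamond$ be the rhombus game of~\cite{dgs}, whose winning sets are the $n$ unit rhombi of a large triangular grid. The bounds obtained there are $\scr(\cG_\diamond,3)\le17n/36+o(n)$ and $\scr(\cG_\diamond,2)\ge19n/36-o(n)$. Applying Theorem~\ref{thm:upper} to each of the two players improves both.

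\begin{corollary}
$\scr(\cG_\diamond,3)\le 3n/8+O(1)$ and $\scr(\cG_\diamond,2)\ge 5n/8$.
\end{corollary}

We turn to pairing strategies. A \emph{transversal} of a family of disjoint pairs is a set made of one vertex from each pair. Given a set $A$ with $|A|<k$, a \emph{completion} of $A$ consists of $k-|A|$ new pairs of vertices and the $2^{k-|A|}$ winning sets $A\cup P$, where $P$ is a transversal of these pairs. This is the standard device for showing that the Erd\H{o}s--Selfridge bound is tight (see~\cite{beck}). If Maker owns $a$ vertices of $A$ and one vertex of each pair, then the number of good sets in the completion is
\begin{equation}\label{eq:completion}
\sum_{j\ge s-a}\binom{k-|A|}{j}.
\end{equation}
The upper bound in the next lemma uses the random strategy of~\cite[Theorem~4]{dgs}.

\begin{lemma}\label{lem:pairing}
If $s>k/2$, then $\sigma_2(k,s)=b(k,s)$. Consequently $b(k,s)\le\sigma(k,s)\le h(k,s)$.
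\end{lemma}

\begin{proof}
Disjoint completions of the empty set give $\sigma_2\ge b$. Conversely, let Breaker choose his vertex in each pair by an independent fair coin. Maker's opening move and a possible leftover vertex affect only $o(n)$ sets. In any other winning set, containing $j$ pairs say, the lead is distributed as $S_{k-2j}$. For $m\equiv d\pmod 2$ we have
\[
\PP(S_{m+2}\ge d)-\PP(S_m\ge d)=\tfrac14\big(\PP(S_m=d-2)-\PP(S_m=d)\big)\ge0,
\]
since $|d-2|\le d$. So each such set is good with probability at most $b$, and some choice of Breaker gives a score of at most $bn+o(n)$. The last assertion follows from $\scrp\le\scr$ and Theorem~\ref{thm:upper}.
\end{proof}

\section{Guarded combs}\label{sec:combs}

To score $h$, Maker wants her lead to behave like a random walk until it reaches $d$, and then to freeze it by pairing the remaining vertices. The difficulty is that Breaker can use the same pairs to freeze the lead just below $d$. We arrange that he can only do so by giving Maker a clear majority of a certain set of vertices. On that set we place extra winning sets, called \emph{guards}. They are few, so Maker loses little by abandoning them. But a clear majority makes enough of them good to compensate her for the freezing.

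\subsection{One comb}

Let $N$ be even. A \emph{comb} consists of $N$ disjoint pairs $\{u_i,v_i\}$, its \emph{teeth}. Its \emph{spine} is $U=\{u_1,\dots,u_N\}$. Once the comb is filled, let $n_a$ be the number of teeth in which Maker has exactly $a$ vertices.

\begin{lemma}\label{lem:comb}
Playing second on a comb, against a Breaker who may pass, Maker can ensure the following. She gets at least $N$ vertices, exactly $(1+\theta)N/2$ of them in the spine for some $\theta\in[0,1]$, and $n_2\ge(1-\theta)N/4-1/2$. Consequently, if $0\le f_0\le f_1\le f_2\le1$ and $D=(f_0-2f_1+f_2)/4\ge0$, then
\begin{equation}\label{eq:comb}
n_0f_0+n_1f_1+n_2f_2\ge N\big(f_1+(1-\theta)D\big)-1.
\end{equation}
\end{lemma}

\begin{proof}
Maker claims spine vertices as long as she can, then vertices $v_i$ for which she owns $u_i$, and then any vertices of the comb. She gets at least $N$ vertices in all, and $a\ge N/2$ in the spine. Write $a=(1+\theta)N/2$.

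At her first turn with no free spine vertex, Breaker has made at most $a+1$ moves, $N-a$ of them in the spine. So among the $a$ teeth whose spine vertex she owns, at least $a-(2a+1-N)=N-a-1$ still have a free vertex. She completes at least half of them, which gives the bound on $n_2$.

As she has at least $N$ vertices, $n_2\ge n_0$. The left side of~\eqref{eq:comb} is therefore
\[
Nf_1+n_2(f_2-f_1)-n_0(f_1-f_0)\ge Nf_1+4Dn_2,
\]
and~\eqref{eq:comb} follows since $2D\le1$.
\end{proof}

For the rest of this section, fix integers $r\ge2$ and $1\le q\le r$, and a real $0<\eta<1$. Guards will have size $r$ and quota $q$. Put
\[
\rho=\PP\big(\cB(r,(1+\eta)/2)\ge q\big).
\]

\begin{lemma}\label{lem:guards}
Let $N$ be large enough and $N\le Q\le N^{r-1}$. There is a family of at most $20Q/\rho$ distinct guards inside the spine such that at least $Q$ of them are good whenever Maker owns at least $(1+\eta)N/2$ spine vertices.
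\end{lemma}

\begin{proof}
Select each $r$-subset of $U$ independently with probability $10Q/\big(\rho\binom Nr\big)$, which is at most $1$ for large $N$. By Markov's inequality, at most $20Q/\rho$ sets are selected with probability at least $1/2$.

Fix $U'\subseteq U$ with $|U'|\ge(1+\eta)N/2$. For large $N$, at least a $0.9\rho$ fraction of all $r$-subsets meet $U'$ in at least $q$ vertices. The number of these that are selected is binomial, with mean $\mu\ge9Q$. By Chernoff's bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-N}$. A union bound over the at most $2^N$ choices of $U'$ finishes the proof.
\end{proof}

\subsection{Trees of combs}

We now stack $J$ levels of combs, each simulating two steps of the walk. The parameter $R$ lets us trade the last $2(R-1)$ steps for a smaller number of guards.

\begin{lemma}\label{lem:tree}
Let $1\le R\le J\le r/2$ be integers. For some $T\ge1$, there is a board carrying $T$ distinct sets of size $2J$, called \emph{threads}, and at most $20(1+J/R)T/\rho$ guards, with the following property. For every even integer $z$, if a thread is declared good when Maker's final lead in it is at least $-z$, then Maker secures
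\[
\big(H_{2(J-R+1)}(z)-2\eta J/R\big)\,T
\]
good threads and guards in total.
\end{lemma}

\begin{proof}
Take $N$ large. The board $\cC_1$ is a comb, and its threads are its teeth. For $j\ge2$, the board $\cC_j$ consists of a \emph{top} comb and $N^2$ disjoint copies of $\cC_{j-1}$, with $N$ copies assigned to each tooth. A thread of $\cC_j$ is the union of a top tooth and a thread of a copy assigned to it. So $\cC_j$ has $T_j=N^{2j-1}$ threads.

On the top spine of $\cC_j$ we put the guards of Lemma~\ref{lem:guards}, with $Q=T_1$ if $j=1$ and $Q=T_j/R$ if $j\ge2$. We take the board $\cC_J$ and $T=T_J$. It contains $T/T_j$ copies of $\cC_j$, so the number of guards is as claimed.

Set $H_m=H_0$ for $m<0$, and define
\[
F_j(z)=\frac1R\sum_{i=0}^{R-1}H_{2(j-i)}(z).
\]
Each $F_j$ is nondecreasing with values in $[0,1]$, and $F_0$ is the indicator of $z\ge0$. For $j\ge1$ and even $z<0$ we have
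\begin{gather}
0\le F_j(z)-F_{j-1}(z)\le 1/R,\label{eq:F1}\\
F_j(z)\le\tfrac14\big(F_{j-1}(z-2)+2F_{j-1}(z)+F_{j-1}(z+2)\big).\label{eq:F2}
\end{gather}
Indeed, the difference in~\eqref{eq:F1} equals $(H_{2j}(z)-H_{2(j-R)}(z))/R$. Inequality~\eqref{eq:F2} holds term by term: if $j-i\ge1$ we apply~\eqref{eq:harmonic} twice, using $z\le-2$, and otherwise the term on the left is $0$.

We prove by induction on $j\ge 1$ that, for every even $z$, Maker secures
\begin{equation}\label{eq:induction}
\big(F_j(z)-j(\eta/R+4/N)\big)\,T_j
\end{equation}
on $\cC_j$. If $z\ge0$, she pairs the two vertices of every tooth of every comb, and all threads are good.

Let $z<0$. Maker first plays Lemma~\ref{lem:comb} on the top comb until it is filled, treating Breaker's moves elsewhere as passes. Let $z_i\in\{z-2,z,z+2\}$ be $z$ plus her lead in the $i$-th tooth, and let $\delta=F_j(z)-F_{j-1}(z)$. We apply~\eqref{eq:comb} with $f_a=F_{j-1}(z+2a-2)$. By~\eqref{eq:F1} and~\eqref{eq:F2} we have $D\ge\delta\ge0$, so
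\[
\frac1N\sum_{i=1}^N F_{j-1}(z_i)\ge F_{j-1}(z)+(1-\theta)\delta-\frac1N\ge F_j(z)-\frac\theta R-\frac1N.
\]
Let $G$ be the number of good guards on the top spine. If $\theta\ge\eta$, then $G\ge T_j/R$. Hence, whatever $\theta$ is,
\begin{equation}\label{eq:step}
\frac{G}{T_j}+\frac1N\sum_{i=1}^N F_{j-1}(z_i)\ge F_j(z)-\frac\eta R-\frac1N.
\end{equation}

For $j=1$, the left side is Maker's score divided by $T_1$, and~\eqref{eq:induction} follows. For $j\ge2$, Breaker has touched at most $2N+1$ copies of $\cC_{j-1}$ by the time the top comb is filled. On each untouched copy assigned to the $i$-th tooth, Maker uses the induction hypothesis with $z_i$, and these scores add up by Observation~\ref{obs:sum}. Leaving out the touched copies lowers the sum by at most $(2N+1)T_{j-1}\le3T_j/N$. Together with~\eqref{eq:step}, this gives~\eqref{eq:induction}.

Finally, $F_J(z)\ge H_{2(J-R+1)}(z)$, and we may assume $4/N\le\eta/R$.
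\end{proof}

It remains to extend the threads to sets of size $k$. Each thread will get $L$ extensions, so that many winning sets share the cost of the same guards.

\begin{lemma}\label{lem:main}
Let $1\le s\le k$ and $1\le R\le J\le\min\{k,r\}/2$, and put $\ell=k-2J$. Let $L$ be a positive integer, with $L=1$ if $\ell=0$, and let $Z_1,\dots,Z_L$ be independent copies of $S_\ell-d$. For some $T\ge1$, there is a quota game made of $LT$ sets of size $k$ and quota $s$ and at most $20(1+J/R)T/\rho$ guards, in which Maker secures
\[
\Big(\EE\,H_{2(J-R+1)}\big(\max_i Z_i\big)-3\eta J/R\Big)\,T .
\]
\end{lemma}

\begin{proof}
Take $L$ groups of $\ell$ pairs of vertices, all disjoint. A transversal of all $L\ell$ pairs splits into sets $P_1,\dots,P_L$ of size $\ell$, one per group. To each transversal we assign $M$ new copies of the board of Lemma~\ref{lem:tree}. The winning sets are all the guards, and the sets $P_i\cup f$, where $1\le i\le L$ and $f$ is a thread of a copy assigned to that transversal. These sets are distinct, as no guard contains a tooth. Let $T$ be the total number of threads.

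In her first $L\ell$ moves Maker claims one vertex of each pair, answering at once whenever Breaker enters a pair before her. She regards the other vertex of each pair as Breaker's. For a given transversal, let $z_i$ be her lead in $P_i$ minus $d$. This number is even, since $\ell\equiv k\equiv d\pmod2$. For a uniformly random transversal, $(z_1,\dots,z_L)$ is distributed as $(Z_1,\dots,Z_L)$.

On each untouched copy she now applies Lemma~\ref{lem:tree} with $z=\max_i z_i$. Every good thread $f$ gives at least one good set $P_i\cup f$. At most $L\ell+1$ copies have been touched, and for large $M$ they account for at most $(\eta J/R)T$ points.
\end{proof}

\section{Non-uniform hypergraphs}\label{sec:nonuniform}

Call a function $\varphi(k,s)\ge0$, defined for $1\le s\le k$, \emph{valid} if in every quota game Breaker, playing first, can hold Maker's score to $\sum_e\varphi(|e|,s_e)$. By Theorem~\ref{thm:upper}, $h$ is valid. It turns out to be the smallest valid extension of the Erd\H{o}s--Selfridge weights, even if we allow those to be weakened by a subexponential factor.

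\begin{theorem}\label{thm:optimal}
If $\varphi$ is valid and $\varphi(r,r)\le2^{-r+o(r)}$ as $r\to\infty$, then $\varphi(k,s)\ge h(k,s)$ for all $1\le s\le k$.
\end{theorem}

\begin{proof}
If $s\le k/2$, Maker secures $1$ on a single set. If $k=1$, she secures $1$ on two singletons. So assume $k\ge2$ and $d\ge1$.

Apply Lemma~\ref{lem:main} with $J=\lfloor k/2\rfloor$, $R=L=1$ and $q=r>k$, so that $\rho=2^{-r}(1+\eta)^r$. Here $\ell\in\{0,1\}$, and so $\EE H_{2J}(Z_1)=H_k(-d)=h(k,s)$, using~\eqref{eq:harmonic} if $\ell=1$. Since $\varphi$ is valid,
\[
h(k,s)-3\eta J\le\varphi(k,s)+20(1+J)\,\frac{2^r\varphi(r,r)}{(1+\eta)^r}.
\]
Let first $r\to\infty$, and then $\eta\to0$.
\end{proof}

\section{Uniform hypergraphs}\label{sec:uniform}

In this section we write $b=b(k,s)$ and $h=h(k,s)$.

\subsection{Thresholds with $2s-k\gg\sqrt k$}

Now the guards must themselves be $s$-of-$k$ sets, and each of them counts towards $n$. We will make them a negligible fraction of all winning sets.

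\begin{theorem}\label{thm:uniform}
For every $\eps>0$ there is $t_0$ such that, whenever $s\le k$ and $2s-k\ge t_0\sqrt k$,
\[
(1-\eps)\,h(k,s)\le\sigma(k,s)\le h(k,s).
\]
\end{theorem}

We first isolate the estimates on the random walk. Put $\lambda=d/k$ and $t=d/\sqrt k$, so that $\lambda^{-2}=k/t^2$ and $k\ge d\ge t^2$.

\begin{lemma}\label{lem:walk}
For every $0<\eps<1/25$ there are constants $A,K\ge1$ with the following property. If $0<\lambda\le1-\eps$ and $t$ is large enough in terms of $\eps$, then there are integers $1\le R\le J<k/2$ and $L\ge1$ such that, in the notation of Lemma~\ref{lem:main},
\[
J/R\le A/\eps,\qquad Lh\ge\eps/K,\qquad \EE\,H_{2(J-R+1)}\big(\max_iZ_i\big)\ge(1-19\eps)Lh .
\]
\end{lemma}

\begin{proof}
Set
\[
A=2\ln(1/\eps)+1,\qquad J=\lceil2\lambda^{-2}\ln(1/\eps)\rceil,\qquad R=\lceil\eps\lambda^{-2}\rceil .
\]
Then $R\le J\le A\lambda^{-2}$ and $J/R\le A/\eps$. For large $t$ we have $2J\le\eps k/2$, so $\ell=k-2J\ge d+\eps k/2$. Write $H=H_{2(J-R+1)}$ and $Z=S_\ell-d$.

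\smallskip\noindent\emph{The hitting time.}
Let $\tau$ be the first time the walk reaches $d$, and let $p_m=\PP(\tau=m)$. Then $h=\sum_{i\ge0}p_{k-2i}$. The hitting time theorem~\cite[Chapter~III]{feller} states that $p_m=\frac dm\PP(S_m=d)$. So, for $d\le m\le k$ with $m\equiv d\pmod2$,
\[
\frac{p_{m-2}}{p_m}=\frac{m^2-d^2}{(m-1)(m-2)}=1-\frac{d^2-3m+2}{(m-1)(m-2)}.
\]
As we may assume $d^2\ge6k$, we get
\[
p_{m-2}\le(1-\lambda^2/2)\,p_m\quad(m\le k),\qquad
p_{m-2}\ge(1-4\lambda^2)\,p_m\quad(k/2\le m\le k),
\]
both being trivial when $p_m=0$.

The first inequality gives $p_m\le p_k$ for $m\le k$, and $\PP(\tau\le\ell)\le(1-\lambda^2/2)^Jh\le\eps h$. The second then gives $p_{k-2i}\ge(1-4\lambda^2i)p_k\ge p_k/2$ for $0\le i\le1/(8\lambda^2)$. Summing over these $i$, we obtain $p_k\le16\lambda^2h$. Therefore
\begin{equation}\label{eq:window}
\EE H(Z)\ge\PP\big(\ell<\tau\le k-2(R-1)\big)\ge h-\eps h-(R-1)p_k\ge(1-17\eps)h.
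\end{equation}

\smallskip\noindent\emph{The position at time $\ell$.}
We have $\PP(Z=0)=\frac\ell d\,p_\ell\le16\lambda h$. For $-\ell\le x\le d$ with $x\equiv\ell\pmod 2$,
\[
\frac{\PP(S_\ell=x-2)}{\PP(S_\ell=x)}=\frac{\ell+x}{\ell-x+2}\le\frac{\ell+d}{\ell-d}\le1+\frac{4\lambda}\eps .
\]
Hence $\PP(Z=-2i)\le16\lambda h\,e^{4\lambda i/\eps}$ for all $i\ge0$. Hoeffding's maximal inequality~\cite{hoeffding}, which says that $\PP(\max_{j\le m}S_j\ge y)\le e^{-y^2/2m}$ for $y\ge0$, gives $H(-2i)\le e^{-i^2/J}\le e^{-(\lambda i)^2/A}$.

Choose $B=B(\eps)$ such that $32e^{-B}\le\eps$ and $4x/\eps-x^2/A\le-x$ for all $x\ge B$. Call $Z$ \emph{high} if $Z\ge-2B/\lambda$. Then
\begin{equation}\label{eq:low}
\EE\big[H(Z)\mathbf 1_{\{Z\text{ not high}\}}\big]\le16h\sum_{i>B/\lambda}\lambda e^{-\lambda i}\le32e^{-B}h\le\eps h.
\end{equation}
Since $\PP(Z\ge0)\le h$, we also have $\PP(Z\text{ high})\le Kh$, where $K=1+16Be^{4B/\eps}$.

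\smallskip\noindent\emph{The maximum.}
Let $L=\lceil\eps/(Kh)\rceil$, so that $Lh\ge\eps/K$ and $(L-1)Kh\le\eps$. The $L$ events ``$Z_i$ is the only high variable'' are disjoint. By independence, \eqref{eq:window} and~\eqref{eq:low},
\[
\EE H\big(\max_iZ_i\big)\ge L\cdot(1-18\eps)h\cdot\big(1-(L-1)Kh\big)\ge(1-19\eps)Lh.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The upper bound is Theorem~\ref{thm:upper}. It suffices to prove that $\sigma(k,s)\ge(1-21\eps)h$ for $\eps<1/25$ and large $t$.

Suppose first that $\lambda>1-\eps$. For $i\ge s$ we have $\binom k{i+1}\le\frac{k-s}{s}\binom ki\le\eps\binom ki$. So $h\le(1+\eps)b$ by~\eqref{eq:reflection}, and Lemma~\ref{lem:pairing} suffices.

Otherwise, take $A,K,J,R,L$ from Lemma~\ref{lem:walk}, and apply Lemma~\ref{lem:main} with $r=k$, $q=s$ and $\eta=\eps^3/(3AK)$. The result is an $s$-of-$k$ game. Since $3\eta J/R\le\eps^2/K\le\eps Lh$, Maker secures $(1-20\eps)hLT$ in it.

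It remains to count the guards. For large $t$ we have $x:=k^{-1/2}\le1/t\le\eta$. Comparing $\cB(k,(1+x)/2)$ with $\cB(k,1/2)$ term by term gives
\[
\rho\ge b\,(1+x)^s(1-x)^{k-s}
=b\Big(1-\frac1k\Big)^{k/2}\Big(\frac{1+x}{1-x}\Big)^{d/2}\ge\frac{b\,e^t}2\ge\frac{h\,e^t}4 .
\]
So for large $t$ the number of guards is at most
\[
\frac{80(1+A/\eps)\,T}{h\,e^t}\le\frac{\eps^2T}{Kh}\le\eps LT.
\]
The game thus has at most $(1+\eps)LT$ winning sets, and Observation~\ref{obs:sum} gives $\sigma(k,s)\ge(1-21\eps)h$.
\end{proof}

In this range we can now compare the extremal scores of optimal and pairing strategies.

\begin{corollary}\label{cor:ratio}
As $(2s-k)/\sqrt k\to\infty$, we have
\[
\sigma(k,s)=(1+o(1))\,\frac ks\,b(k,s)=(1+o(1))\,\frac ks\,\sigma_2(k,s).
\]
Hence $\sigma(k,s)<2\,b(k,s)$ for all $s>k/2$, and the constant $2$ cannot be lowered.
\end{corollary}

\begin{proof}
Passing to a subsequence, assume $s/k\to\alpha\in[1/2,1]$. For fixed $i$ we have $\binom k{s+i}/\binom ks\to((1-\alpha)/\alpha)^i$, and this ratio is always at most $((k-s)/s)^i$. Summing over $i$, we get $2^{-k}\binom ks/b\to2-1/\alpha$, including when $\alpha=1/2$. By~\eqref{eq:reflection}, $h/b\to1/\alpha$, and we apply Theorem~\ref{thm:uniform} and Lemma~\ref{lem:pairing}. For the last sentence, use $\sigma\le h<2b$ and take $\sqrt k\ll2s-k\ll k$.
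\end{proof}

\subsection{Thresholds with $(k+1)/2<s<k$}

Finally we show that Maker can beat the random score already for small $k$, starting with $3$-of-$4$ games. Here the role of the guards is played by completions, on which she loses nothing compared with random play.

\begin{theorem}\label{thm:strict}
Let $k/2<s\le k$. Then $\sigma(k,s)=b(k,s)$ if and only if $s=(k+1)/2$ or $s=k$.
\end{theorem}

\begin{proof}
For $s=k$ we have $b=h$. For $s=(k+1)/2$, strategy stealing gives $\sigma=1/2=b$~\cite[Lemma~5]{dgs}. Assume from now on that $(k+1)/2<s<k$, and put
\[
\gamma(X)=X\binom{k-2}{s-2}+(k-2-X)\binom{k-2}{s-1},\qquad \alpha=\binom{k-1}{s-1},\qquad\beta=\gamma(s-1).
\]
As $s-2\ge(k-2)/2$, we have $\binom{k-2}{s-2}>\binom{k-2}{s-1}$, and so $\gamma(s-2)\le\beta-1$.

Take $k-2$ disjoint pairs and, for each transversal $P$, a new comb with $N$ teeth. For each tooth $\{u,v\}$ of this comb, with $u$ in the spine, we add:
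\begin{itemize}
\item the winning set $P\cup\{u,v\}$;
\item $\beta$ completions of $\{u\}$;
\item $\alpha$ completions of $\{x,v\}$ for each $x\in P$.
\end{itemize}
Every completion uses its own new vertices. This $k$-uniform hypergraph has $n=\Theta(N)$ winning sets.

Maker first claims one vertex in each of the $k-2$ initial pairs, and regards the other one as Breaker's. She discards $O(1)$ teeth with their completions, so that what remains is untouched and each comb has an even number of teeth. This costs $O(1)$ points. From then on she answers in the same comb, or in the same pair of a completion.

Consider the comb of a transversal $P$ in which she owns $X$ vertices. By~\eqref{eq:completion}, her guaranteed score on the completions of a tooth $\{u,v\}$ is a constant depending on $X$, plus $\alpha\beta$ if she owns $u$, plus $\alpha\gamma(X)$ if she owns $v$. Let $E_X$ be her expected score on all sets of this tooth, with completions evaluated by~\eqref{eq:completion}, if $u$ and $v$ were assigned by independent fair coins. For a uniformly random $P$, its vertices belong to Maker independently with probability $1/2$. Hence the sum of $E_X$ over all teeth of all combs is exactly $bn$. We compare her actual score with $E_X$.

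If $X=s-1$, she pairs the two vertices of each tooth. Since $u$ and $v$ have the same value, the completions give their random score. The set $P\cup\{u,v\}$ is always good, instead of with probability $3/4$. So she scores $E_X+1/4$ per tooth.

If $X=s-2$, she applies Lemma~\ref{lem:comb} to the $N'$ remaining teeth. She gets $(1+\theta)N'/2$ vertices $u$ and at least $(1-\theta)N'/2$ vertices $v$. So the completions exceed their random score by at least $\alpha(\beta-\gamma(s-2))\theta N'/2\ge\theta N'/2$. The sets $P\cup\{u,v\}$ fall short of theirs by at most $\theta N'/4+1/2$. In total she scores at least $N'E_X-1/2$.

For any other $X$, the status of $P\cup\{u,v\}$ is already decided. She pairs the spine vertices among themselves and the other comb vertices among themselves, and scores $E_X$ per tooth on average.

Since $s-1\le k-2$, some transversal has $X=s-1$. Hence Maker secures $bn+N/4-O(1)$, and Observation~\ref{obs:sum} with $N$ large gives $\sigma(k,s)>b$.
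\end{proof}

\section*{Conclusion}

For scoring games with quotas, the Erd\H{o}s--Selfridge weight of a winning set is a hitting probability. It differs from the random score because Maker can stop the walk once she is far enough ahead. Note that Theorem~\ref{thm:optimal} concerns the bound on the score. Theorem~\ref{thm:upper} also shows that Breaker, playing first, prevents every good set when $\sum_eh(|e|,s_e)<1$, but we do not claim that the weights are optimal for this criterion.

The main range left open for uniform hypergraphs is $2s-k=\Theta(\sqrt k)$, where we know $\sigma(k,s)$ only up to a factor of $2$. Strategy stealing gives $\sigma(k,s)\le1/2$ for all $s>k/2$, so $h$ cannot be the answer throughout this range. It would be interesting to combine the two arguments. Exact values for small $k$ are also open, the first case being $5/16<\sigma(4,3)\le3/8$. Finally, we do not know whether Maker can exceed $5n/16+o(n)$ in the $3$-of-$4$ game on the square or the rhombus grid.

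\end{document}
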